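\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\normalfont(\roman{enumi})}

\title{Universality of conditioned Whittle--Mat\'ern fields\\ on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which matrices arise as conditional covariances of Gaussian Whittle--Mat\'ern fields with exponent $\alpha$ on compact metric graphs. For $\alpha\ge 3/2$ and each $n\ge2$, we construct one planar graph with $O(n^2)$ edges, and with fixed observation and prediction vertices, on which every positive definite $n\times n$ matrix occurs exactly for suitable edge lengths and variance parameter. Both the order $n^2$ and the threshold $3/2$ are optimal. For $1<\alpha<3/2$, every positive definite matrix occurs on some planar graph, but no fixed graph suffices. For $\alpha\le1$, conditional covariances are nonnegative. The method also gives two worst-case lower bounds for the differentiable fields, $\alpha>3/2$. On some graphs of bounded degree, accurate Vecchia approximations need conditioning sets of linear average size in every ordering. On planar graphs with $O(n^2)$ edges, accurate kriging is at least as hard as solving dense, polynomially conditioned $n\times n$ linear systems.
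\end{abstract}

\section{Introduction}
Data collected along roads or rivers call for Gaussian models whose dependence follows the network. Isotropic models of this kind were constructed in \cite{AMR}, but their sample paths are rough. Bolin, Simas and Wallin \cite{BSW} therefore introduced the Whittle--Mat\'ern fields on a compact metric graph $\Gamma$, which solve
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal{W}.
\end{equation}
Here $\kappa,\tau>0$, $\Delta_\Gamma$ is the Kirchhoff Laplacian and $\mathcal W$ is white noise. They proved that $u$ exists for $\alpha>1/2$ and has weakly differentiable sample paths for $\alpha>3/2$, and they posed efficient inference as a problem for future work. For integer $\alpha$, exact methods based on Markov properties and sparse matrices have since been developed \cite{Markov,Inference,Bridge}.

The case $\alpha=1$ has much more structure than sparsity. The precision matrix at the vertices is that of an electrical network. The field is thus multivariate totally positive of order two \cite{Link}, so its conditional covariances are nonnegative, and kriging takes nearly linear time \cite{ST}. One might hope that the differentiable fields keep some of this structure, at least on planar graphs of small degree, such as street networks.

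We show that they do not. For $\alpha\ge3/2$, a single planar graph with $12n^2+2n$ edges and degrees at most four produces \emph{every} positive definite $n\times n$ matrix as a conditional covariance, when its edge lengths and $\tau$ are varied. No property beyond positive definiteness can therefore hold for all conditional covariances of these fields. Below the threshold $3/2$ no such graph exists. Indeed, for $1<\alpha<3/2$ we prove that the precision matrix on a graph with $m$ edges is within a factor $O(m^{4(\alpha-1)})$ of that of an electrical network, whatever the edge lengths.

The mechanism is the Kirchhoff condition on the derivative of the field, which was established for $\alpha\ge2$ in \cite{BSW}. If three short edges of equal length meet at a vertex, then, to first order, the field at that vertex is the average of its values at the three neighbours. Observing the vertex thus imposes a linear equation on the neighbours. Attaching a long dead end to a vertex frees it from its own equation, since the dead end absorbs any imbalance of the derivatives. With these two components one can wire up an arbitrary linear system.

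For $\alpha>3/2$ this also limits the computational methods. We construct graphs of bounded degree, with $N$ sites and $O(N)$ edges, on which every Vecchia approximation \cite{Vecchia} with at most $cN^2$ coefficients has Kullback--Leibler error at least $N\log N$. In contrast, for elliptic Green functions at evenly spread Euclidean sites, conditioning sets of polylogarithmic size suffice \cite{SKO}. We also reduce polynomially conditioned dense linear systems to kriging on planar graphs, and the multiplication of zero--one matrices to the computation of kriging variances.

Several of the ideas have classical precedents. Our two components act as the nullator and the norator of circuit theory \cite{Carlin}, and we cross wires with a linear version of the usual crossover gadget \cite{McColl}. The response matrices of circular planar resistor networks obey many determinantal inequalities \cite{CIM}; our main result may be viewed as a counterpart in which no inequalities remain. Limits of quantum graphs with shrinking edges are studied in \cite{BLS}, but we need the fluctuations \emph{inside} the shrinking part, with polynomial error bounds. The threshold $3/2$ also governs the boundedness of $F\mapsto|F|$ on Sobolev spaces \cite{BM}, which suggested our argument below the threshold. Finally, Kyng and Zhang \cite{KZ} showed that several other mild extensions of Laplacian systems are as hard as general linear systems.

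The article is organized as follows. Section~\ref{sec:notation} fixes the notation. The results on conditional covariances are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:vecchia} treats Vecchia approximations and Section~\ref{sec:cost} the cost of prediction. Section~\ref{sec:compare} compares these results with the case $\alpha=1$, and Section~\ref{sec:discussion} discusses their limitations.

\section{Preliminaries and notation}\label{sec:notation}
This section collects the facts about the fields and their Green functions that are used later. Background on quantum graphs can be found in \cite{BK}.

\subsection{Whittle--Mat\'ern fields}
Let $\Gamma$ be a connected metric graph with vertex set $\cV$ and $m<\infty$ edges. An edge $e$ has length $\ell_e\in(0,\infty)$ and endpoints $e_-,e_+$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(\Gamma)$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. The space $H^1(\Gamma)$ consists of the continuous functions that are in $H^1$ on each edge. The operator $\Delta_\Gamma$ is the second derivative, acting on the continuous, edgewise $H^2$ functions whose outgoing derivatives sum to zero at each vertex.

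Let $\lambda_i\ge0$ and $\varphi_i$ be the eigenvalues and real orthonormal eigenfunctions of $-\Delta_\Gamma$. By \cite{BSW}, the solution of \eqref{eq:spde} is centered Gaussian with covariance
\[
\varrho(x,y)=\tau^{-2}\sum_i(\kappa^2+\lambda_i)^{-\alpha}\varphi_i(x)\varphi_i(y).
\]
Changing $\kappa$ amounts to rescaling $\tau$ and all edge lengths, so \emph{we take $\kappa=\tau=1$ unless stated otherwise}. The Cameron--Martin norm is then given by $\|F\|_\alpha^2=\sum_i(1+\lambda_i)^\alpha(F,\varphi_i)^2$, and the Cameron--Martin space for $\alpha=1$ is $H^1(\Gamma)$.

For a set $X$ of vertices, let $u_X=(u(v))_{v\in X}$ and $\Sigma_X=\Cov(u_X)$. This matrix is positive definite \cite[Proposition~1]{Inference}. For disjoint sets $X$ and $K$, let $\Sigma_{X|K}=\Cov(u_X\mid u_K)$. The minimum norm property of kernel interpolation gives
\begin{equation}\label{eq:minnorm}
f^\top\Sigma_{X|K}^{-1}f=\min\{\|F\|_\alpha^2: F|_X=f,\ F|_K=0\}.
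\end{equation}

\subsection{Green functions}
For $\operatorname{Re}z>0$, let $G_z(x,y)=\sum_i\varphi_i(x)\varphi_i(y)/(z+\lambda_i)$. In terms of the bilinear form $\mathfrak a_z(F,F_1)=\int_\Gamma(F'F_1'+zFF_1)$, this function is characterized by $\mathfrak a_z(G_z(\cdot,y),F)=F(y)$ for all $F\in H^1(\Gamma)$. Put $[F]_z^2=\|F'\|^2+|z|\|F\|^2$. For a complex vector $\nu$ indexed by vertices, let $[\nu]_z^*=\sup_F|\sum_v\nu_vF(v)|/[F]_z$. Since $|z+\lambda|\ge(|z|+\lambda)/\sqrt2$ for $\lambda\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
|\nu^\top G_z\nu'|\le\sqrt2\,[\nu]_z^*[\nu']_z^*.
\end{equation}

From now on, $z$ lies on the line $\operatorname{Re}z=1/2$, where $|1-z|=|z|$. For $\alpha>1$, define
\[
\cI[g]=\frac1{2\pi \mathrm i}\int_{1/2-\mathrm i\infty}^{1/2+\mathrm i\infty}(1-z)^{-\alpha}g(z)\,dz.
\]
Closing the contour to the left gives the first two of the identities
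\begin{equation}\label{eq:contour}
\cI[1]=0,\qquad \cI[(z+\lambda)^{-1}]=(1+\lambda)^{-\alpha}\quad(\lambda\ge0),\qquad \varrho(x,y)=\cI[G_z(x,y)].
\end{equation}
The third follows by termwise integration, which is allowed because $|z+\lambda_i|\ge1/2+\lambda_i$.

\begin{Lemma}\label{lem:lip}
For $\alpha>1$, the matrix $\Sigma_\cV$ is a locally Lipschitz function of the edge lengths.
\end{Lemma}
\begin{proof}
Let $\widetilde\Gamma$ have lengths with $|\tilde\ell_e/\ell_e-1|\le t\le1/2$, and identify its edges linearly with those of $\Gamma$. The two norms $[\cdot]_z$ then agree within a factor two, and $|(\mathfrak a_z-\tilde{\mathfrak a}_z)(F,F_1)|\le2t[F]_z[F_1]_z$. Moreover,
\[
\widetilde G_z(x,y)-G_z(x,y)=(\mathfrak a_z-\tilde{\mathfrak a}_z)\bigl(G_z(\cdot,x),\widetilde G_z(\cdot,y)\bigr).
\]
The eigenfunction expansion gives $[G_z(\cdot,x)]_z^2\le2G_{1/2}(x,x)$, and likewise on $\widetilde\Gamma$, where the comparison of norms gives $\widetilde G_{1/2}(y,y)\le2G_{1/2}(y,y)$. The difference above is therefore $O(t)$, uniformly in $z$ and locally uniformly in the lengths. Now apply \eqref{eq:contour}.
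\end{proof}

\section{Conditional covariances}\label{sec:main}
This section contains two results, whose proofs are deferred to Section~\ref{sec:proofs}. The first determines for which $\alpha$ all conditional covariances can be realized. The second gives the obstruction below the threshold $3/2$.

A \emph{design of order $n$} consists of a finite connected graph, a set $K$ of observed vertices, and a list $X$ of $n$ distinct vertices outside $K$. Edge lengths are not part of the design. For given $\alpha$ and $\kappa$, we call the design \emph{universal} if every positive definite $n\times n$ matrix equals $\Sigma_{X|K}$ for some choice of the edge lengths and of $\tau$.

\begin{Theorem}\label{thm:main}
Let $n\ge2$ and $\kappa>0$.
\begin{enumerate}
\item If $\alpha\ge3/2$, there is a universal design of order $n$ whose graph is planar, has degrees at most four and has $12n^2+2n$ edges. Every universal design of order $n$ has at least $n(n+1)/2-1$ edges.
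\item If $1<\alpha<3/2$, every positive definite $n\times n$ matrix equals $\Sigma_{X|K}$ for some planar metric graph and some $X$, $K$ and $\tau$. However, no design of order $n$ is universal.
\item If $1/2<\alpha\le1$, all entries of $\Sigma_{X|K}$ are nonnegative, for every metric graph and all $X$ and $K$.
\end{enumerate}
\end{Theorem}

Part (iii) is a standard consequence of the theory of Dirichlet forms and is included to complete the classification. The negative statement in (ii) comes from a comparison with a nearest-neighbour model. With $\bar\ell_e=\min\{\ell_e,1\}$, define for $f\in\R^\cV$
\[
\cA(f)=\sum_e\cA_e(f),\qquad
\cA_e(f)=\bar\ell_e^{\,1-2\alpha}\bigl(f(e_+)-f(e_-)\bigr)^2+\bar\ell_e\bigl(f(e_+)^2+f(e_-)^2\bigr).
\]

\begin{Theorem}\label{thm:compare}
Let $1<\alpha<3/2$ and $\kappa=\tau=1$. There are $c,C>0$, depending only on $\alpha$, such that on every metric graph with $m$ edges
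\begin{equation}\label{eq:compare}
c\,m^{-4(\alpha-1)}\cA(f)\le f^\top\Sigma_\cV^{-1}f\le C\cA(f),\qquad f\in\R^\cV.
\end{equation}
Moreover, the conditional correlation of the field at two vertices, given its values at any set of other vertices, is at least $-1+c\,m^{-4(\alpha-1)}$.
\end{Theorem}

\section{Proofs of the results in Section~\ref{sec:main}}\label{sec:proofs}
We first show that the field on a small network with dead ends is close to a random electrical potential. We then choose a network whose potentials perform a matrix--vector multiplication. The obstructions for $\alpha<3/2$ are proved last.

\subsection{The field on a small circuit}
A \emph{circuit} is a connected simple graph with vertex set $W$, conductances $c_e\in[1/2,2]$, a set $S\subset W$ of at least two \emph{sources}, and a distinguished source $o$. Let $w=|W|$. We write $a\lesssim b$ if $a\le w^Cb$, where $C$ depends only on $\alpha$ and on a bound for the degrees. Define the matrix $\cL$ by $f^\top\cL f=\sum_ec_e(f(e_+)-f(e_-))^2$, let $P$ be the coordinate projection onto $S$, and set
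\[
\cH=\{f\in\R^W: f(o)=0,\ (\cL f)(v)=0\text{ for all }v\notin S\}.
\]
An element of $\cH$ is determined by its values on $S\setminus\{o\}$, and these are arbitrary.

For $0<\eps\le1/2$ and $q\in\mathbb N$, let $\Gamma(\eps,q)$ be the metric graph in which each edge $e$ of the circuit has length $\eps/c_e$, and $q$ pendant edges of length one are attached to each source.

Let $k=\sqrt z$ and $\psi(z)=k\tanh k$. Since $\operatorname{Re}k\ge1/2$, we have $|\psi(z)|\le C|z|^{1/2}$. If $F''=zF$ on an edge of length $\ell$ from $v$ to $v'$, then the outgoing derivative at $v$ satisfies
\begin{equation}\label{eq:dtn}
-\partial F(v)=\frac{k}{\sinh k\ell}\bigl(F(v)-F(v')\bigr)+k\tanh(k\ell/2)F(v).
\end{equation}
On a pendant edge of length one, with zero derivative at the leaf, we have instead $-\partial F(v)=\psi F(v)$. The function $G_z(\cdot,y)$ solves this equation on each edge, and its outgoing derivatives at a vertex $v$ sum to $-1$ if $v=y$ and to zero otherwise. Its restriction to $W\times W$ is therefore
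\begin{equation}\label{eq:M}
G_z=\eps M^{-1},\qquad M=\cL+\eps q\psi P+E,\qquad \|E\|\lesssim\eps^2|z|\quad\text{if }\eps^2|z|\le1,
\end{equation}
where $E=E(z)$ is symmetric. The bound on $E$ follows by Taylor expansion in \eqref{eq:dtn}, since $|k\ell|\le2$.

For $F\in H^1(\Gamma(\eps,q))$ and $v\in W$, integration along a path gives $|F(v)-F(o)|^2\le2\eps w\|F'\|^2$. On an interval $[0,t]$ we have
\begin{equation}\label{eq:trace}
t|F(0)|^2\le2\int_0^t|F|^2+2t^2\int_0^t|F'|^2.
\end{equation}
Applying this with $t=(2|z|)^{-1/2}$ on each pendant edge at $o$ gives $|F(o)|^2\le Cq^{-1}|z|^{-1/2}[F]_z^2$. Hence \eqref{eq:dual} yields, for all $z$ on the line,
\begin{equation}\label{eq:Minv}
|\nu^\top M^{-1}\nu'|\lesssim\langle\nu\rangle\langle\nu'\rangle,\qquad
\langle\nu\rangle=\|\nu\|+|\mathbf 1^\top\nu|\,(\eps q|z|^{1/2})^{-1/2}.
\end{equation}

For $\alpha\ge3/2$, one dead end per source is enough. Put $\eta=\min\{1,\alpha-3/2\}$ and $\omega_j=(j+1/2)\pi$, and let
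\[
\sigma^2=2\sum_{j\ge0}\frac{\omega_j^2}{(1+\omega_j^2)^\alpha}\quad\text{if }\alpha>3/2,\qquad
\sigma^2=\frac2\pi\log\frac1\eps\quad\text{if }\alpha=3/2.
\]
In both cases, $\eps^\eta\sigma^{-2}\to0$ as $\eps\to0$.

\begin{Proposition}\label{prp:one}
Let $\alpha\ge3/2$, let $u$ be the field on $\Gamma(\eps,1)$, and put $Y(v)=(u(v)-u(o))/(\eps\sigma)$ for $v\in W$. Let $V$ be the Gaussian vector on $\cH$ with density proportional to $\exp(-\|\cL f\|^2/2)$. Then $\|\Cov V\|\lesssim1$ and
\[
\|\Cov Y-\Cov V\|+\|\Cov(Y\mid u(o))-\Cov V\|\lesssim\eps^\eta\sigma^{-2}.
\]
\end{Proposition}

\begin{proof}
Since $Y(o)=V(o)=0$, it suffices to compare the variances of $\mu^\top Y$ and $\mu^\top V$ for real $\mu$ with $\mathbf1^\top\mu=0$ and $\|\mu\|=1$. Let $h$ solve $\cL h=\mu$ and $\mathbf1^\top Ph=0$. Its oscillation satisfies
\[
(\osc h)^2\le2w\,h^\top\cL h=2w\,\mu^\top h\le2w^{3/2}\osc h,
\]
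so $\|h\|\lesssim1$. The matrix $\cL$ maps $\cH$ bijectively onto the space of vectors that are supported on $S$ and sum to zero, and $\cL V$ is standard Gaussian on that space. Thus
\[
\Var(\mu^\top V)=\Var(h^\top\cL V)=\|Ph\|^2\lesssim1.
\]

Let $D=M-\cL=\eps\psi P+E$. Since $\mu=Mh-Dh$, we have
\begin{equation}\label{eq:expand}
M^{-1}\mu=h-M^{-1}Dh,\qquad
\mu^\top M^{-1}\mu=h^\top\cL h-h^\top Dh+(Dh)^\top M^{-1}Dh.
\end{equation}
Write $\theta=\eps|z|^{1/2}$, and suppose first that $\theta\le1$. Then $\|Dh\|\lesssim\theta$, while the normalization of $h$ gives $|\mathbf1^\top Dh|=|\mathbf 1^\top Eh|\lesssim\theta^2$. Hence $\langle Dh\rangle\lesssim\theta$, and \eqref{eq:Minv} and \eqref{eq:expand} give
\[
\bigl|\mu^\top M^{-1}\mu-h^\top\cL h+\eps\psi\|Ph\|^2\bigr|\lesssim\theta^2.
\]
For $\theta>1$, \eqref{eq:Minv} gives $|\mu^\top M^{-1}\mu-h^\top\cL h|\lesssim1$. The leading term $h^\top\cL h$ does not depend on $z$, so $\cI$ annihilates it. By \eqref{eq:contour} and \eqref{eq:M},
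\[
\bigl|\eps^{-2}\Var(\mu^\top u_W)+\cI[\psi1_{\{\theta\le1\}}]\,\|Ph\|^2\bigr|
\lesssim\eps\int_{1/2}^{\eps^{-2}}y^{1-\alpha}dy+\eps^{-1}\int_{\eps^{-2}}^\infty y^{-\alpha}dy\lesssim\eps^\eta.
\]

We claim that $-\cI[\psi1_{\{\theta\le1\}}]=\sigma^2+O(\eps^\eta)$. For $\alpha>3/2$, removing the indicator costs $O(\eps^{2\alpha-3})$. The partial fraction expansion
\[
\psi(z)=\sum_{j\ge0}\frac{2z}{z+\omega_j^2}=\sum_{j\ge0}\Bigl(2-\frac{2\omega_j^2}{z+\omega_j^2}\Bigr)
\]
has absolute sum $O(|z|^{1/2})$. It can therefore be integrated termwise, and \eqref{eq:contour} gives $-\cI[\psi]=\sigma^2$. For $\alpha=3/2$ and $z=1/2+\mathrm iy$, we have $-(1-z)^{-3/2}\psi(z)=|y|^{-1}+O(y^{-2})$ as $|y|\to\infty$. Integration gives $(2/\pi)\log(1/\eps)+O(1)$. This proves the claim, and with it the bound for $\Cov Y$.

It remains to condition on $u(o)$. For $\theta\le1$, the first identity in \eqref{eq:expand} and \eqref{eq:Minv} give
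\[
|(M^{-1}\mu)(o)-h(o)|\lesssim\theta^{-1/2}\theta=\theta^{1/2}.
\]
For $\theta>1$, the left side is $\lesssim1\le\theta^{1/2}$. Applying $\eps\cI$, and using that $|z|^{1/4-\alpha}$ is integrable, we get $|\Cov(u(o),\mu^\top u_W)|\lesssim\eps^{3/2}$. The constant eigenfunction shows that $\Var u(o)$ is at least the reciprocal of the total length, so $\Var u(o)\gtrsim1$. Conditioning on $u(o)$ thus changes $\Var(\mu^\top Y)$ by $\lesssim\eps\sigma^{-2}$.
\end{proof}

Below the threshold, a similar limit is obtained by letting the number of dead ends grow.

\begin{Proposition}\label{prp:many}
Let $\alpha>1$, fix the graph and the sources of a circuit, and let $u$ be the field on $\Gamma(1/q,q)$. As $q\to\infty$, the matrix $q\Cov(u_W\mid u(o))$ converges, uniformly in the conductances, to the covariance of a Gaussian vector $V$ on $\cH$. The density of $V$ is proportional to $\exp(-Q(f)/2)$, where $Q$ is a positive definite quadratic form in $f|_S$ that depends continuously on the conductances.
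\end{Proposition}

\begin{proof}
Here $\eps q=1$, so $q\Sigma_W=\cI[M^{-1}]$. By \eqref{eq:Minv}, $M^{-1}$ is bounded uniformly in $z$, $q$ and the conductances. For each $z$, we have $M\to\cL+\psi P$ uniformly in the conductances. The limit is therefore invertible, and dominated convergence shows that $q\Sigma_W$ converges uniformly to $\cI[(\cL+\psi P)^{-1}]$, which is continuous in the conductances.

Let $\Lambda$ be the Schur complement of $\cL$ onto $S$, which is positive semidefinite. Let $H:\R^S\to\R^W$ be the harmonic extension. By block inversion, $(\cL+\psi P)^{-1}-H(\Lambda+\psi)^{-1}H^\top$ does not depend on $z$. Since $\cI[1]=0$, the limit of $q\Sigma_W$ is $H\Phi(\Lambda)H^\top$, where $\Phi(\lambda)=\cI[(\lambda+\psi)^{-1}]$.

For $\lambda\ge0$, the quantity $(\lambda+\psi(z))^{-1}$ is the value at $(0,0)$ of the Green function of $-d^2/dt^2$ on $[0,1]$, with the conditions $F'(0)=\lambda F(0)$ and $F'(1)=0$. If $\rho_j\ge0$ and $\chi_j$ are the eigenvalues and normalized eigenfunctions of this operator, then \eqref{eq:contour} gives $\Phi(\lambda)=\sum_j(1+\rho_j)^{-\alpha}\chi_j(0)^2>0$. So $\Phi(\Lambda)$ is positive definite. Conditioning on the value at $o$ gives the result, with $Q(f)=(f|_S)^\top\Phi(\Lambda)^{-1}f|_S$.
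\end{proof}

\subsection{A planar circuit for matrix--vector multiplication}
Let $A=(a_{ij})$ be an $n\times n$ matrix with entries in $[-1/2,1/2]$. Draw an $n\times n$ array of square cells, with rows numbered from the top. Cell $(i,j)$ has a source $t_{ij}$ at its centre. It has sources $x_{i-1,j}$, $x_{ij}$, $s_{i,j-1}$ and $s_{ij}$ at the midpoints of its top, bottom, left and right sides, which it shares with the adjacent cells. It also contains three vertices that are not sources, called \emph{gates}:
\[
\begin{array}{lll}
\text{gate}&\text{position}&\text{neighbours}\\ \hline
g^1_{ij}&\text{upper left quarter}&t_{ij},\ s_{i,j-1},\ x_{i-1,j}\\
g^2_{ij}&\text{lower left quarter}&t_{ij},\ s_{i,j-1},\ x_{ij}\\
g^3_{ij}&\text{upper right quarter}&t_{ij},\ s_{ij},\ x_{i-1,j}
\end{array}
\]
The edge from $g^3_{ij}$ to $x_{i-1,j}$ has conductance $1-a_{ij}$, and all other edges have conductance one. Each gate is joined to three corners of its own quarter, so the circuit is planar. It is connected, and it has $9n^2$ edges, $3n^2+2n$ sources and degrees at most three.

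We denote the resulting metric graphs by $\Gamma_A(\eps,q)$. They are planar, and $\Gamma_A(\eps,1)$ has $12n^2+2n$ edges and degrees at most four. Let $K$ consist of all gates and the vertices $s_{10},\dots,s_{n0}$. Let $o=s_{10}$ and $X=(s_{1n},\dots,s_{nn})$.

\begin{Lemma}\label{lem:grid}
For every $y\in\R^{K\setminus\{o\}}$ and $\xi\in\R^n$, there is a unique $f\in\cH$ with $f|_{K\setminus\{o\}}=y$ and $f(x_{0j})=\xi_j$ for all $j$. It satisfies $\|f\|\lesssim\|y\|+\|\xi\|$. For $y=0$, this function, denoted by $f_\xi$, is given by
\[
f_\xi(x_{ij})=\xi_j,\qquad f_\xi(s_{ij})=\sum_{l\le j}a_{il}\xi_l,\qquad f_\xi(t_{ij})=-f_\xi(s_{i,j-1})-\xi_j.
\]
In particular, $f_\xi|_X=A\xi$.
\end{Lemma}

\begin{proof}
The equations $\cL f=0$ at the three gates of cell $(i,j)$ are equivalent to
\begin{align*}
f(t_{ij})&=3f(g^1_{ij})-f(s_{i,j-1})-f(x_{i-1,j}),\\
f(x_{ij})&=f(x_{i-1,j})+3f(g^2_{ij})-3f(g^1_{ij}),\\
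f(s_{ij})&=f(s_{i,j-1})+a_{ij}f(x_{i-1,j})+(3-a_{ij})f(g^3_{ij})-3f(g^1_{ij}).
\end{align*}
Sum the second equation down the columns, then the third along the rows, and finally use the first. This determines $f$, bounds its entries by $Cn^2(\|y\|+\|\xi\|)$, and gives the stated formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and of the first statement in (ii)]
If $\alpha\ge3/2$, we use the graphs $\Gamma_A(\eps,1)$ and Proposition~\ref{prp:one}, and we put $\gamma_\eps=\eps^2\sigma^2$ and $Q(f)=\|\cL f\|^2$. If $1<\alpha<3/2$, we use $\Gamma_A(\eps,q)$ with $\eps=1/q$ and Proposition~\ref{prp:many}, and we put $\gamma_\eps=\eps$. In both cases, $\gamma_\eps^{-1}\Cov(u_W\mid u(o))\to\Cov V$ as $\eps\to0$, uniformly in $A$.

By Lemma~\ref{lem:grid}, the covariance of $V$ on $K\setminus\{o\}$ is nonsingular. Given $V|_K=0$, we have $V=f_\xi$, where $\xi$ is centered Gaussian with the precision matrix $Q_A$ defined by $\xi^\top Q_A\xi=Q(f_\xi)$. All these matrices are continuous in $A$, which ranges over a compact set. Taking Schur complements, we obtain
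\begin{equation}\label{eq:limit}
\gamma_\eps^{-1}\Sigma_{X|K}\to AQ_A^{-1}A^\top\quad\text{as }\eps\to0,\quad\text{uniformly in }A.
\end{equation}

Let $\Sigma$ be positive definite, and let $\mathcal B$ be a closed ball of symmetric matrices, with centre $\Sigma$ and radius $r>0$, that contains only positive definite matrices. For $T\in\mathcal B$, put $A=\delta T^{1/2}Q_0^{1/2}$. As $\delta\to0$, we have $Q_A\to Q_0$ and hence $\delta^{-2}AQ_A^{-1}A^\top\to T$, uniformly on $\mathcal B$. Fix $\delta$ so small that this error is at most $r/2$ and the entries of $A$ lie in $[-1/2,1/2]$. By \eqref{eq:limit}, we can then fix $\eps$ so that
\[
\Psi(T)=\delta^{-2}\gamma_\eps^{-1}\Sigma_{X|K}
\]
satisfies $\|\Psi(T)-T\|\le r$ on $\mathcal B$. The map $T\mapsto\Sigma+T-\Psi(T)$ sends $\mathcal B$ into itself, and it is continuous by Lemma~\ref{lem:lip}. By Brouwer's theorem it has a fixed point, at which $\Psi(T)=\Sigma$. With the corresponding edge lengths and $\tau^2=\delta^2\gamma_\eps$, the conditional covariance is exactly $\Sigma$. For $\alpha\ge3/2$, the design does not depend on $\Sigma$ and is thus universal.

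Finally, consider any design with $m$ edges. By Lemma~\ref{lem:lip}, $\Sigma_{X|K}$ is a locally Lipschitz function of the $m$ lengths and $\tau$. If $m+1<n(n+1)/2$, its image is a null set in the space of symmetric matrices, so the design is not universal.
\end{proof}

\subsection{Obstructions below the threshold}
We need a bound for the derivative that does not involve the edge lengths.

\begin{Lemma}\label{lem:grad}
Let $\Gamma$ have $m$ edges, and let $F$ be a real function in the domain of $\Delta_\Gamma$. Then, for all $r>0$,
\[
\sup_\Gamma|F'|\le2(mr)^{1/2}\bigl(\|F''\|+r^{-1}\|F'\|\bigr).
\]
\end{Lemma}

\begin{proof}
Let $x$ be an interior point of an edge with $F'(x)\ne0$, and let $U$ be the geodesic ball of radius $r$ around $x$. If $x$ is made a vertex, each edge meets $U$ only within distance $r$ of its endpoints. So $U$ has length at most $2(m+1)r\le4mr$.

Put $\chi=(1-d(x,\cdot)/r)_+$ and $g=\min\{1,(F-F(x))_+/\delta\}$, where $d$ is the geodesic distance and $\delta>0$. Since $\chi g\in H^1(\Gamma)$, the vertex conditions give $\int F'(\chi g)'=-\int F''\chi g$. Therefore,
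\[
\delta^{-1}\int_{\{0<F-F(x)<\delta\}}\chi\,(F')^2\le\int_U|F''|+r^{-1}\int_U|F'|.
\]
Keep on the left only the interval next to $x$ on which $F$ rises from $F(x)$ to $F(x)+\delta$. Its contribution tends to $|F'(x)|$ as $\delta\to0$. The Cauchy--Schwarz inequality on the right completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\beta=\alpha-1\in(0,1/2)$. All constants in this proof depend only on $\alpha$.

We begin with the lower bound in \eqref{eq:compare}. Let $\|F\|_\alpha<\infty$ and $F|_\cV=f$. For $j\ge0$, let $F_j$ be the projection of $F$ onto the eigenfunctions with $4^j\le1+\lambda_i<4^{j+1}$. The derivatives $F_j'$ are orthogonal, and $\|F_j''\|\le2^{j+1}\|F_j'\|$. Lemma~\ref{lem:grad} with $r=2^{-j}$ gives $\sup|F_j'|^2\le36\,m2^j\|F_j'\|^2$.

Let $Z_b$ be the union of the edges of length at most $b$, whose total length is at most $mb$. Put $p_j=m^2b2^j$ and fix $\gamma\in(2\beta,1)$. Then
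\[
\int_{Z_b}(F')^2\le2\Bigl(\sum_{p_j\le1}6p_j^{1/2}\|F_j'\|\Bigr)^2+2\sum_{p_j>1}\|F_j'\|^2
\le C\sum_j\min\{1,p_j\}^\gamma\|F_j'\|^2,
\]
where the last step uses the Cauchy--Schwarz inequality and $\sum_{p_j\le1}p_j^{1-\gamma}\le C$. Integrating against $b^{-1-2\beta}db$ over $(0,\infty)$ gives
\[
\sum_e\ell_e^{-2\beta}\int_e(F')^2\le C\sum_j(m^22^j)^{2\beta}\|F_j'\|^2\le Cm^{4\beta}\|F\|_\alpha^2.
\]
Since $(f(e_+)-f(e_-))^2\le\ell_e\int_e(F')^2$, this controls the difference terms of $\cA(f)$ on the edges with $\ell_e\le1$. By \eqref{eq:trace} with $t=\bar\ell_e$, the sum of all other terms is at most $C(\|F\|^2+\|F'\|^2)\le C\|F\|_\alpha^2$. Thus $\cA(f)\le Cm^{4\beta}\|F\|_\alpha^2$, and \eqref{eq:minnorm} gives the lower bound.

For the upper bound, fix a smooth function $\zeta:\R\to[0,1]$ that equals zero on $(-\infty,1/3]$ and one on $[2/3,\infty)$. Extend $f$ to the edge $e=[0,\ell_e]$ by
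\[
F(t)=\begin{cases}
f(e_-)+(f(e_+)-f(e_-))\,\zeta(t/\ell_e),&\ell_e\le1,\\
f(e_-)(1-\zeta(2t))+f(e_+)(1-\zeta(2\ell_e-2t)),&\ell_e>1.
\end{cases}
\]
Then $F$ is constant near each vertex, $\|F\|^2\le C\cA(f)$, and
\[
\int_e(F')^2\le C\bar\ell_e^{\,2\beta}\cA_e(f),\qquad\int_e(F'')^2\le C\bar\ell_e^{\,2\beta-2}\cA_e(f).
\]
For $t>0$, write $F'=g_0+g_1$, where $g_0$ is the restriction of $F'$ to the edges with $\bar\ell_e^{\,2}\le t$. For $\lambda_i>0$, integration by parts gives
\[
\lambda_i^{1/2}(F,\varphi_i)=(g_0,\lambda_i^{-1/2}\varphi_i')-\lambda_i^{-1/2}(g_1',\varphi_i).
\]
The functions $\lambda_i^{-1/2}\varphi_i'$ are orthonormal, so Bessel's inequality yields
\[
\sum_i\min\{1,t\lambda_i\}\lambda_i(F,\varphi_i)^2\le2\|g_0\|^2+2t\|g_1'\|^2
\le C\sum_e\min\{1,t\bar\ell_e^{\,-2}\}\,\bar\ell_e^{\,2\beta}\cA_e(f).
\]
Integrating against $t^{-1-\beta}dt$ gives $\sum_i\lambda_i^\alpha(F,\varphi_i)^2\le C\cA(f)$. Hence $\|F\|_\alpha^2\le C\cA(f)$, which proves \eqref{eq:compare}.

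Finally, let $r$ be the conditional correlation of $u(x)$ and $u(y)$ given $u_K$, and let $\sigma_x,\sigma_y$ be their conditional standard deviations. The minimum of $f^\top\Sigma_\cV^{-1}f$ subject to $f|_K=0$, $f(x)=\sigma_x$ and $f(y)=\pm\sigma_y$ equals $2/(1\pm r)$. Let $f$ be the minimizer for the minus sign. Its entrywise absolute value $|f|$ is admissible for the plus sign, and $\cA(|f|)\le\cA(f)$. By \eqref{eq:compare},
\begin{equation}\label{eq:fold}
\frac2{1+r}\le Cm^{4\beta}\,\frac2{1-r}.
\end{equation}
If $r\le0$, this gives $1+r\ge C^{-1}m^{-4\beta}$. The claim follows after decreasing $c$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
For $1<\alpha<3/2$, Theorem~\ref{thm:compare} bounds the conditional correlations of a fixed design away from $-1$. So no design is universal, which completes (ii).

For (iii), note that $|F|$ and $F$ have the same $H^1(\Gamma)$ norm. By the Beurling--Deny criterion, the semigroup $T_t=e^{-t(1-\Delta_\Gamma)}$ therefore preserves positivity. For $\alpha<1$, the quantity $\|F\|_\alpha^2$ is a positive multiple of $\int_0^\infty(F,F-T_tF)\,t^{-1-\alpha}dt$. Thus $\bigl\||F|\bigr\|_\alpha\le\|F\|_\alpha$ for all $\alpha\le1$. By \eqref{eq:minnorm}, inequality \eqref{eq:fold} then holds with $Cm^{4\beta}$ replaced by one, which means that $r\ge0$.
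\end{proof}

\section{A lower bound for Vecchia approximations}\label{sec:vecchia}
We next apply Proposition~\ref{prp:one} to the unconditioned field. Let $p$ be the density of the field at $N$ sites. A \emph{Vecchia approximation} is obtained by ordering the sites and choosing a density of the form
\[
\tilde p(y)=\prod_{i=1}^N\tilde p_i(y_i\mid y_{\Pi_i}),\qquad\Pi_i\subset\{1,\dots,i-1\}.
\]
We call $\sum_i|\Pi_i|$ its \emph{size}. The ordering, the sets $\Pi_i$ and the conditional densities $\tilde p_i$ are all arbitrary. In particular, the definition covers every Gaussian approximation given by a sparse Cholesky factor of its precision matrix.

\begin{Theorem}\label{thm:vecchia}
Let $\alpha>3/2$ and $\kappa=1$. There are an absolute constant $c>0$ and a constant $C=C(\alpha)$ such that the following holds for all sufficiently large $N$ and all $0<\eps\le N^{-C}$. There is a metric graph with at most $9N$ edges, degrees at most $83$ and edge lengths in $\{\eps,1\}$, and a set of $N$ of its vertices, such that every Vecchia approximation at these vertices of size at most $cN^2$ satisfies
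\[
\mathrm{KL}(p\,\|\,\tilde p)\ge\frac\eta{20}N\log\frac1\eps\ge N\log N,\qquad \eta=\min\{1,\alpha-3/2\}.
\]
\end{Theorem}

\begin{proof}
We construct sites at which the field is nearly confined to a subspace of dimension about $N/4$, although no small set of sites reveals this.

We use the standard random construction of an expander. Let each of $N$ sites choose eight distinct neighbours uniformly among $\lfloor N/10\rfloor$ sources. If some $k$ sites have fewer than $6k$ neighbours, then at least $2k$ of their choices are repetitions. The probability of this is at most
\[
\binom Nk2^{8k}(C_0k/N)^{2k}\le(C_1k/N)^k,
\]
with absolute constants $C_0$ and $C_1$. So there are an absolute $c_0>0$ and a choice for which any $k\le c_0N$ sites have at least $6k$ neighbours. Split the sources of degree above $80$ into as few sources of degree at most $80$ as possible. This preserves the expansion and leaves at most $N/5$ sources. Add a new source $o$, join all sources by a path, and give all edges conductance one. The resulting circuit has $|S|\le N/4$, and $\Gamma(\eps,1)$ has the stated size and degrees.

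Let $V$ be as in Proposition~\ref{prp:one}. At each site, $V$ is the average of its eight neighbours. For a vector $a$ indexed by the sites, we thus have $a^\top V=b^\top V$, where $b_s=\frac18\sum_{v\sim s}a_v$ for $s\in S\setminus\{o\}$. Suppose that $a$ has at most $c_0N$ nonzero entries. Then
\begin{equation}\label{eq:rip}
\sum_s|b_s|\ge\frac12\sum_v|a_v|,
\end{equation}
by the following argument from \cite{BGIKS}. Order the support of $a$ by decreasing $|a_v|$, give each edge at $v$ the weight $|a_v|$, and call the edge repeated if its source is adjacent to an earlier site. The first $j$ sites carry at most $2j$ repeated edges. By summation by parts, the repeated edges have total weight at most $2\sum_v|a_v|$, so the others have total weight at least $6\sum_v|a_v|$. The triangle inequality at each source now gives \eqref{eq:rip}.

For $f\in\cH$, the maximum principle gives $\|\cL f\|\lesssim\|f|_S\|$. Hence $\Var(b^\top V)\gtrsim\|b\|^2\gtrsim\|a\|^2$. Let $y$ be the field at the sites. If $C$ is large enough, Proposition~\ref{prp:one} gives $\Var(a^\top y)\ge\Var(a^\top y\mid u(o))\gtrsim\eps^2\|a\|^2$. Consequently,
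\begin{equation}\label{eq:few}
\Var(y_i\mid y_{\Pi_i})\gtrsim\eps^2\qquad\text{whenever }|\Pi_i|+1\le c_0N.
\end{equation}

Take $c=c_0/4$. Then the set $J$ of indices with $|\Pi_i|\le c_0N/2$ has at least $N/2$ elements. Let $i_0$ be the first of them, and let $J'=J\setminus\{i_0\}$. The divergence is smallest when each $\tilde p_i$ is the true conditional density given $y_{\Pi_i}$, so
\begin{equation}\label{eq:KL}
\mathrm{KL}(p\,\|\,\tilde p)\ge\frac12\sum_{i=1}^N\log\frac{\Var(y_i\mid y_{\Pi_i})}{\Var(y_i\mid y_1,\dots,y_{i-1})}.
\end{equation}
All terms are nonnegative, and we keep those with $i\in J'$. The product of their denominators is at most the determinant of the covariance matrix of $(y_i-y_{i_0})_{i\in J'}$. Since $\Cov V$ has rank at most $N/4$, Proposition~\ref{prp:one} shows that the eigenvalues of this matrix are $\lesssim\eps^2$, and that at least $|J'|-N/4\ge N/5$ of them are $\lesssim\eps^{2+\eta}$. Combining this with \eqref{eq:few} and \eqref{eq:KL}, we get
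\[
\mathrm{KL}(p\,\|\,\tilde p)\ge\frac\eta{10}N\log\frac1\eps-C_2N\log N,
\]
where $C_2$ depends only on $\alpha$. The theorem follows by taking $C$ large.
\end{proof}

\section{The cost of spatial prediction}\label{sec:cost}
For $\alpha>3/2$, the error in Proposition~\ref{prp:one} is polynomial in $\eps$ and in the size of the circuit. The planar construction therefore gives efficient reductions. We keep the notation of Lemma~\ref{lem:grid}.

\begin{Theorem}\label{thm:cost}
Let $\alpha>3/2$, $\kappa=1$ and $n\ge2$. There is a constant $C=C(\alpha)$ with the following properties.
\begin{enumerate}
\item Let $A\in[-1/2,1/2]^{n\times n}$ satisfy $\|A^{-1}\|\le R$, where $R\ge1$. Let $0<\delta<1$ and $\eps\le(\delta/(nR))^C$. Then, on $\Gamma_A(\eps,1)$ and for all $b\in\R^n$,
\[
\bigl\|\mathsf E\bigl[(u(x_{0j}))_{j=1}^n\mid u_K=0,\ u_X=b\bigr]-A^{-1}b\bigr\|\le\delta\|b\|.
\]
\item Let $B,B'\in\{0,1\}^{n\times n}$ have rows $B_i$ and $B_j'$. Let $0<\delta\le n^{-C}$ and $\eps\le\delta^C$, and put
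\[
A=\begin{pmatrix}\delta B'&-I/2\\2\delta B&0\end{pmatrix}.
\]
On $\Gamma_A(\eps,1)$, let $\mathsf v(\cdot)$ be the conditional variance of the field given its values on $K\cup\{s_{i,2n}:i\le n\}$. Then, for all $i,j\le n$,
\[
\Bigl|\frac{\mathsf v(t_{n+i,n+j})}{4\delta^2\,\mathsf v(x_{01})}-\|B_i+B_j'\|^2\Bigr|\le\frac14.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Both parts use the same perturbation bound. Let $K'\subset W\setminus\{o\}$, and suppose that each $y\in\R^{K'}$ extends to some $f\in\cH$ with $\|f\|\lesssim R\|y\|$. The precision form of $V|_{K'}$ at $y$ is the minimum of $\|\cL f\|^2$ over all extensions, so $\|\Cov(V|_{K'})^{-1}\|\lesssim R^2$. Given $u(o)=0$, the vector $u_W/(\eps\sigma)$ is centered, and its covariance differs from $\Cov V$ by $\lesssim\eps^\eta$. Suppose that $R^2\eps^\eta$ is below a suitable negative power of $w$. Then the kriging weights and the conditional covariance of this vector, given its values on $K'$, differ from those of $V$ by $\lesssim R^4\eps^\eta$.

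For (i), take $K'=(K\setminus\{o\})\cup X$. By Lemma~\ref{lem:grid}, we can first match the data on $K\setminus\{o\}$ and then add some $f_\xi$ to match those on $X$. This gives an extension with $\|f\|\lesssim R\|y\|$. The conditions $V|_K=0$ and $V|_X=b$ force $(V(x_{0j}))_j=A^{-1}b$, and (i) follows.

For (ii), take $K'=(K\setminus\{o\})\cup\{s_{i,2n}:i\le n\}$. Because of the block $-I/2$, the same argument gives extensions with $R=1$. Given $V|_{K'}=0$, we have $V=f_\xi$ with $\xi=(\xi',2\delta B'\xi')$ for some $\xi'\in\R^n$. By Lemma~\ref{lem:grid},
\[
V(x_{01})=\xi_1',\qquad V(t_{n+i,n+j})=-2\delta(B_i+B_j')\xi'.
\]
The precision form of $\xi'$ is $\|\cL f_\xi\|^2$. At $\delta=0$, the function $f_\xi$ equals $\xi_j'$ at the vertices $x_{ij}$ with $j\le n$, equals $-\xi_j'$ at the vertices $t_{ij}$ with $j\le n$, and vanishes elsewhere. All neighbours of these vertices are gates. Summing the squared degrees in a column thus gives
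\[
\|\cL f_\xi\|^2=\bigl(4+9(2n-1)+1+18n\bigr)\|\xi'\|^2=(36n-4)\|\xi'\|^2.
\]
For small $\delta>0$, the precision matrix of $\xi'$ therefore differs from $(36n-4)I$ by $\lesssim\delta$. The left side in (ii) is then $\lesssim\delta+\delta^{-2}\eps^\eta$, and so it is at most $1/4$ when $C$ is large.
\end{proof}

\begin{Corollary}\label{cor:cost}
Fix $\alpha>3/2$, $\kappa=\tau=1$ and $\gamma>1$. Consider exact observations at vertices of planar metric graphs with $m$ edges and degrees at most four, where the edge lengths and the data are rational numbers with $O(\log m)$ bits.
\begin{enumerate}
\item Suppose that the kriging predictor at the vertices can be computed to any fixed inverse polynomial accuracy in time $O(m^\gamma)$. Then dense $n\times n$ systems $A\xi=b$, with entries of $O(\log n)$ bits and $\|A^{-1}\|\le n^{O(1)}$, can be solved to any fixed inverse polynomial accuracy in time $O(n^{2\gamma})$.
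\item Suppose that the kriging variances at the vertices can be computed to relative error $1/m$ in time $O(m^\gamma)$. Then the integer product of two $n\times n$ zero--one matrices can be computed in time $O(n^{2\gamma})$.
\end{enumerate}
\end{Corollary}

\begin{proof}
In Theorem~\ref{thm:cost}, take $\delta$ and $\eps$ to be inverse polynomially small powers of two. The graphs then have $O(n^2)$ edges and can be written down in time $n^{2+o(1)}$. Part (i) follows after rescaling $A$ and $b$. In (ii), we have $m=48n^2+4n$, and $\|B_i+B_j'\|^2$ is an integer not exceeding $4n$. Relative errors of $1/m$ change the ratio in Theorem~\ref{thm:cost}(ii) by at most $3(4n+1)/m<1/4$, so rounding recovers this integer. Subtracting $\|B_i\|^2+\|B_j'\|^2$ and dividing by two gives the entries of $B(B')^\top$.
\end{proof}

\section{A comparison to the case $\alpha=1$}\label{sec:compare}
For $\alpha=1$, the covariance is the Green function at $z=1$. Formula \eqref{eq:dtn} with $k=1$ shows that $\Sigma_\cV^{-1}$ is a weighted graph Laplacian plus a positive diagonal matrix. Its principal submatrices and Schur complements are therefore symmetric and diagonally dominant.

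By \cite{LPS}, every such $N\times N$ matrix has, after reordering, an approximate Cholesky factorization with $O(N)$ nonzero entries that is spectrally accurate to a constant factor. So for $\alpha=1$, any $N$ vertices of any metric graph admit a Vecchia approximation of size $O(N)$ with divergence $O(N)$. By Theorem~\ref{thm:vecchia}, the same accuracy can require size of order $N^2$ when $\alpha>3/2$, which is the order of the exact factorization.

Similarly, for $\alpha=1$ the kriging predictor is obtained in nearly linear time by the solver of \cite{ST}. By Corollary~\ref{cor:cost}, such an algorithm for a single $\alpha>3/2$, even on planar graphs only, would solve polynomially conditioned dense systems in nearly quadratic time. Reaching quadratic time is a long-standing open problem; see \cite{DNR}. For integer $\alpha$, the available exact methods \cite{Inference,Bridge} factorize sparse matrices, and nested dissection does this in $O(m^{3/2})$ arithmetic operations on planar graphs of bounded degree \cite{LRT}. Under our reductions, the exponent $3/2$ corresponds to the cubic cost of classical dense linear algebra. Any method with a smaller exponent would give a subcubic dense algorithm.

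\section{Discussion}\label{sec:discussion}
The conditional covariances of Whittle--Mat\'ern fields on metric graphs change character twice. Above $\alpha=1$, every positive definite matrix becomes possible, and from $\alpha=3/2$ on, a fixed planar graph of optimal order produces them all. The second threshold is the one above which the fields are differentiable. The same vertex condition that makes differentiable fields possible on a general network thus allows observations to impose arbitrary linear relations.

These are worst-case results. The examples use exact observations and edges that are much shorter than the correlation range, so they do not rule out fast methods on networks with well-behaved geometry. The graphs in Theorem~\ref{thm:vecchia} are not planar, and that theorem does not cover approximations with additional latent variables. Corollary~\ref{cor:cost} is a reduction, and it gives no unconditional superlinear bound on the running time. We have also not determined the best exponent of $m$ in Theorem~\ref{thm:compare}, nor the cost of kriging for $1<\alpha\le3/2$. For $\alpha<3/2$, the form $\cA$ is a natural preconditioner, and it would be interesting to know whether nearly linear time is possible up to the differentiability threshold.

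\begin{thebibliography}{99}
\bibitem{AMR} E. Anderes, J. M{\o}ller and J. G. Rasmussen. Isotropic covariance functions on graphs and their edges. \emph{Ann. Statist.} 48 (2020).
\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Proc. 46th Allerton Conference} (2008).
\bibitem{BK} G. Berkolaiko and P. Kuchment. \emph{Introduction to Quantum Graphs}. Amer. Math. Soc., 2013.
\bibitem{BLS} G. Berkolaiko, Y. Latushkin and S. Sukhtaiev. Limits of quantum graph operators with shrinking edges. \emph{Adv. Math.} 352 (2019).
\bibitem{BSW} D. Bolin, A. B. Simas and J. Wallin. Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} 30 (2024). arXiv:2205.06163.
\bibitem{Markov} D. Bolin, A. B. Simas and J. Wallin. Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.
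\bibitem{Inference} D. Bolin, A. B. Simas and J. Wallin. Statistical inference for Gaussian Whittle--Mat\'ern fields on metric graphs. arXiv:2304.10372.
\bibitem{Link} D. Bolin, A. B. Simas and J. Wallin. An explicit link between graphical models and Gaussian Markov random fields on metric graphs. arXiv:2501.03701.
\bibitem{Bridge} D. Bolin, A. B. Simas and J. Wallin. A bridge representation of Gaussian Whittle--Mat\'ern fields on compact metric graphs. arXiv:2609.18375.
\bibitem{BM} G. Bourdaud and Y. Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97 (1991).
\bibitem{Carlin} H. J. Carlin. Singular network elements. \emph{IEEE Trans. Circuit Theory} 11 (1964).
\bibitem{CIM} E. B. Curtis, D. Ingerman and J. A. Morrow. Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.} 283 (1998).
\bibitem{DNR} M. Derezi\'nski, Y. Nakatsukasa and E. Rebrova. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075.
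\bibitem{KZ} R. Kyng and P. Zhang. Hardness results for structured linear systems. \emph{Proc. 58th FOCS} (2017).
\bibitem{LPS} Y. T. Lee, R. Peng and D. A. Spielman. Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204.
\bibitem{LRT} R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16 (1979).
\bibitem{McColl} W. F. McColl. Planar crossovers. \emph{IEEE Trans. Comput.} 30 (1981).
\bibitem{SKO} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43 (2021).
\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.} 35 (2014).
\bibitem{Vecchia} A. V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{J. Roy. Statist. Soc. Ser. B} 50 (1988).
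\end{thebibliography}

\end{document}
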